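\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\Wass}{\mathcal{W}_2}

\begin{document}

\title{Multivariate normal approximation of the maximum likelihood estimator with sharp dependence on the dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We bound the error in the normal approximation of a $d$-dimensional maximum likelihood estimator (MLE) that is a smooth function of a mean of $n$ i.i.d.\ random vectors. Under a Poincar\'e inequality and bounds on the derivatives of this function, the error is of order $\sqrt{d/n}$. After centring, the error for any $k$-dimensional projection is of order $\sqrt{k/n}+\sqrt d/n$. Every log-concave exponential family satisfies the hypotheses with absolute constants, and for these families we also bound the relative entropy by $Cd/n$. Uniformly over this class, the MLE is therefore asymptotically normal in total variation when $d=o(n)$, and each of its centred linear contrasts is asymptotically normal when $d=o(n^2)$. Both rates and both thresholds are optimal. We apply the results to the multivariate normal distribution with unknown mean and covariance.
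\end{abstract}

\section{Introduction}

Large-sample inference based on the MLE rests on its approximate normality, so it matters how many parameters this approximation can tolerate. Building on \cite{ar,al,a18}, Anastasiou and Gaunt \cite{ag20} obtained an error bound for MLEs that are functions of a sum of i.i.d.\ random vectors. Their bound is for test functions with two bounded derivatives and grows like $d^4$ with the dimension $d$ of the parameter. Later work gives Wasserstein bounds for general MLEs \cite{ag21}, bounds for the vector-valued delta method \cite{gs}, and bounds over convex sets for M-estimators and other nonlinear statistics \cite{sz,cyz}. None of these general bounds is small unless $d^2$ is small compared with the sample size $n$. The condition $d^2/n\to0$ goes back to Portnoy \cite{portnoy}, who showed that in some exponential families it is needed even for a single coordinate of the MLE. In this paper we identify a large class of models in which far larger dimensions are allowed, and we find the exact order of the error over that class.

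We work in the setting of \cite{ag20}. Let $X_1,\dots,X_n$ be i.i.d.\ with density or mass function $f(x|\theta_0)$, where $\theta_0$ lies in an open set $\Theta\subset\R^d$. Let $I(\theta_0)$ be the Fisher information matrix of one observation, assumed positive definite. We suppose that the MLE $\hat\theta_n$ exists, is unique and satisfies
\begin{equation}\label{structure}
q(\hat\theta_n)=\frac1n\sum_{i=1}^n g(X_i)
\end{equation}
for some $\R^d$-valued function $g$ and some twice continuously differentiable $q:\Theta\to\R^d$. We compare
\[
T=\sqrt n\,[I(\theta_0)]^{1/2}(\hat\theta_n-\theta_0)\qquad\text{with}\qquad Z\sim \mathrm N_d(0,I_d).
\]
The leading example of \eqref{structure} is a canonical exponential family with sufficient statistic $g$. If $g(X_1)$ has a log-concave density and $n\ge C\sqrt d$, our general bound leads to
\[
D(T\|Z)\le \frac{Cd}{n},\qquad
\sup_{|u|=1}\Wass\big(\langle u,T-\E T\rangle,\langle u,Z\rangle\big)\le C\Big(\frac1{\sqrt n}+\frac{\sqrt d}{n}\Big).
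\]
Here $D$ is relative entropy, $\Wass$ is the $2$-Wasserstein distance, and $C$ depends on neither the family nor $\theta_0$. The second bound is informative even when $d$ is much larger than $n$.

Section 2 contains the general bounds for MLEs of the form \eqref{structure}. Section 3 treats log-concave exponential families and gives matching lower bounds. Section 4 treats the normal distribution with unknown mean and covariance.

\section{The general bound}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_\op$ and $\|\cdot\|_\HS$ for the operator and Hilbert--Schmidt norms, and $\|\cdot\|_r$ for the $L^r$ norm of a random variable. A test function $h$ has supremum norm $\|h\|$ and Lipschitz constant $\|h\|_\Lip$. The variance of a random vector or matrix is the sum of the variances of its entries. The letters $C,c$ denote positive absolute constants, which may change from line to line. Throughout, $P$ denotes a $k\times d$ matrix with orthonormal rows, $1\le k\le d$.

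As in \cite{ag20}, the Jacobian $\nabla q(\theta_0)$ is invertible and
\[
\E g(X_1)=q(\theta_0),\qquad \Cov g(X_1)=K:=\nabla q(\theta_0)[I(\theta_0)]^{-1}\nabla q(\theta_0)^\intercal .
\]
These identities (see \cite[Lemma 2.5]{ag20}) are all that we use of the regularity conditions imposed there. Put
\[
\xi_i=[I(\theta_0)]^{1/2}[\nabla q(\theta_0)]^{-1}\big(g(X_i)-q(\theta_0)\big),\qquad
Y=\frac1n\sum_{i=1}^n\xi_i,\qquad W=\sqrt n\,Y .
\]
The $\xi_i$ are isotropic, that is, centred with covariance $I_d$. Inverting $q$ on a neighbourhood $\Theta_0$ of $\theta_0$ on which it is a diffeomorphism, define
\[
F(x)=[I(\theta_0)]^{1/2}\Big\{q^{-1}\big(q(\theta_0)+\nabla q(\theta_0)[I(\theta_0)]^{-1/2}x\big)-\theta_0\Big\}
\]
on the corresponding open set $\mathcal D\ni0$. Then $F(0)=0$ and $\nabla F(0)=I_d$. Let
\[
U(x)=F(x)-x,\qquad G=\nabla U,\qquad \pi_n=\Prob\big(Y\in\mathcal D,\ T\neq\sqrt nF(Y)\big).
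\]
If $q$ is one-to-one, then $\pi_n=0$. In general $\pi_n\le\epsilon^{-2}\E|\hat\theta_n-\theta_0|^2$ when $\Theta_0$ contains the ball of radius $\epsilon$ about $\theta_0$. This mean squared error also appears in the bound of \cite{ag20}.

Our first bound needs no further assumptions.

\begin{theorem}\label{thmA}
Suppose that $\{|x|\le r\}\subset\mathcal D$, and let
\[
A=\sup_{|x|\le r}\ \sup_{|u|=1}\|\partial_uG(x)\|_\HS,\qquad B=\sup_{|x|\le r}|\Delta F(x)|,
\]
where the Laplacian acts on each component. For every bounded Lipschitz $h$,
\begin{align*}
|\E h(T)-\E h(Z)|\le{}&|\E h(W)-\E h(Z)|+2\|h\|\Big(\frac{2d}{nr^2}+\pi_n\Big)\\
&+\frac{\|h\|_\Lip}{\sqrt n}\Big\{A\sqrt d\,\big(1+\Wass(W,Z)\big)+\frac B2\Big\}.
\end{align*}
\end{theorem}

A random vector $X$ satisfies a Poincar\'e inequality with constant $\kappa$ if $\Var\phi(X)\le\kappa\,\E|\nabla\phi(X)|^2$ for all locally Lipschitz $\phi$ with $\phi(X)\in L^2$. The main theorem uses two conditions.
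\begin{itemize}
\item[(P)] $\xi_1$ has a density and satisfies a Poincar\'e inequality with constant $\kappa\ge1$.
\item[(Q)] $F$ is of class $C^3$, and $\Omega=\{x\in\mathcal D:\|G(x)\|_\op\le\frac12\}$ is closed in $\R^d$. There is $L\ge1$ such that on $\Omega$, for all unit vectors $u$ and all $d\times d$ matrices $M$ with $\|M\|_\HS=1$,
\[
\|\partial_uG\|_\HS\le L,\qquad \|\nabla^2\langle u,F\rangle\|_\HS\le L,\qquad \|\nabla^2\langle M,G\rangle\|_\HS\le L^2 .
\]
\end{itemize}
The first two inequalities say that contracting any one index of the array $(\partial_j\partial_lF_i)$ with a unit vector gives a matrix of Hilbert--Schmidt norm at most $L$.

\begin{theorem}\label{thmB}
Assume (P) and (Q), and let $n\ge C\kappa L^2\sqrt d$. Put $\pi_n^*=\pi_n+\exp(-c\sqrt{n/\kappa}/L)$. There is $b\in\R^d$ with $|b|\le C\kappa L\sqrt{d/n}$ such that, for every $P$ and every bounded Lipschitz $h:\R^k\to\R$,
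\begin{equation}\label{main1}
|\E h(P(T-b))-\E h(PZ)|\le C\|h\|_\Lip\Big(\kappa L\sqrt{\frac kn}+\kappa^{3/2}L^2\frac{\sqrt d}{n}\Big)+C\|h\|\pi_n^* .
\end{equation}
In particular, for every bounded Lipschitz $h:\R^d\to\R$,
\begin{equation}\label{main2}
|\E h(T)-\E h(Z)|\le C\kappa L\|h\|_\Lip\sqrt{\frac dn}+C\|h\|\pi_n^* .
\end{equation}
\end{theorem}

\begin{remark}
1. The bound of \cite[Theorem 2.2]{ag20} contains terms $A_{1j}$ whose order was left open there. They are the coordinates of
\[
n\big([I(\theta_0)]^{1/2}[\nabla q(\theta_0)]^{-1}-K^{-1/2}\big)\big(q(\hat\theta_n)-q(\theta_0)\big).
\]
Unless the matrix in brackets vanishes, this vector is of exact order $\sqrt n$ by the central limit theorem, and that bound does not tend to zero. Our standardisation of the $\xi_i$ removes these terms. For fixed $d$, Theorem \ref{thmA} is of order $n^{-1/2}+\pi_n$. This holds for $h\in C_b^2(\R^d)$ if $\E|\xi_1|^3<\infty$, by \cite[Lemma 2.6]{ag20}, and for all bounded Lipschitz $h$ if $\E|\xi_1|^4<\infty$, by \cite{bonis}.

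2. The constant $L$ need not grow with $d$. Suppose that $\mathcal D=\R^d$, that each $F_i$ depends on at most $s$ coordinates, that each coordinate enters at most $s$ of the $F_i$, and that all second and third partial derivatives are bounded by $1$. Schur's test then gives (Q) with $L=s^{3/2}$. Section 3 gives a class of examples with no sparsity.

3. Condition (P) excludes discrete data, but Theorem \ref{thmA} covers them. Under (Q) one can take $r=1/(2L)$, and then $A\le L$ and $B\le L\sqrt d$. For bounded $L$ and $d\le n$, the error is thus of order $\Wass(W,Z)+\sqrt{d/n}+\pi_n$ for any $g$.

4. The centring $b$ depends on $\theta_0$. We do not consider how to estimate it.
\end{remark}

A direct Taylor estimate bounds $|T-W|$ by a multiple of $|W|^2/\sqrt n\approx d/\sqrt n$. To do better, we estimate the mean and the variance of $T-W$ separately. The main difficulty is that $|Y|\approx\sqrt{d/n}$ is large when $d\gg n$, so $Y$ leaves every fixed ball on which $F$ could be expanded. The next lemma shows that $\nabla F$ nevertheless stays close to the identity along the whole segment from $0$ to $Y$. The continuity argument used for this is similar in spirit to the control of the covariance process in stochastic localisation \cite{eldan}.

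\begin{lemma}\label{key}
Assume (Q). Let $Y$ be any centred random vector satisfying a Poincar\'e inequality with constant $\sigma^2$, and put $\delta=L\sigma$. Suppose that $\delta^2\sqrt d\le c_0$, where $c_0\le1$ is a sufficiently small absolute constant. Then there are a closed set $\mathcal G$ and a smooth $\chi:\R^d\to[0,1]$ with the following properties. The function $\chi$ equals $1$ on $\mathcal G$, is supported in $\Omega$ and satisfies $|\nabla\chi|\le10L$. On its support $|U(x)|\le|x|/2$. Finally, with $\tilde U=\chi U$ and $\tilde G=\chi G$ extended by zero, for every $P$,
\begin{align}
\Prob(Y\notin\mathcal G)&\le Ce^{-c/\delta},&
\E\|P\tilde G(Y)\|_\HS^2&\le C(k\delta^2+d\delta^4),\label{key1}\\
|\E\tilde U(Y)|&\le C\sigma\delta\sqrt d,&
\Var P\tilde U(Y)&\le C\sigma^2(k\delta^2+d\delta^4).\label{key2}
\end{align}
\end{lemma}

\begin{proof}
The Poincar\'e inequality extends to vector-valued functions by summing over components, and it holds with the same constant for $sY$, $0\le s\le1$. It gives $\E|Y|^2\le\sigma^2d$ and $\E|Y|^4\le5\sigma^4d^2$. It also gives, for $1$-Lipschitz $\phi$ and $z>0$ (see \cite[Section 4.4]{bgl}),
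\begin{equation}\label{conc}
\Prob\big(\phi(Y)>\E\phi(Y)+z\big)\le Ce^{-cz/\sigma}.
\end{equation}
The constants below do not depend on $c_0$.

\medskip\noindent\textbf{Step 1: The cutoff.}
Let $\Phi=\|G\|_\op$ on $\Omega$ and $\Phi=\frac12$ elsewhere. This function is continuous on each of the open sets $\mathcal D$ and $\R^d\setminus\Omega$, which cover $\R^d$. It is locally $L$-Lipschitz on $\{\Phi<\frac12\}$. Following a segment until it first leaves this set shows that $\Phi$ is $L$-Lipschitz on $\R^d$. So is $\Psi(x)=\max_{0\le s\le1}\Phi(sx)$.

Let $\mathcal G=\{\Psi\le\frac14\}$, which is star-shaped about $0$. Let $\chi$ be the convolution of $\min\{1,(4-10\Psi)_+\}$ with a smooth probability density supported in the ball of radius $1/(20L)$. Then $|\nabla\chi|\le10L$, and on $\mathcal G$ we have $\chi=1$ and $\nabla\chi=0$. On the support of $\chi$ we have $\Psi(x)\le0.45$, so $[0,x]\subset\Omega$ and $|U(x)|\le|x|/2$. Since $\partial_l\tilde G=\chi\,\partial_lG+(\partial_l\chi)G$, condition (Q) yields
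\begin{equation}\label{rowcol}
\sum_l|(\partial_l\tilde G)u|^2+\sum_l|(\partial_l\tilde G)^\intercal u|^2\le CL^2|u|^2,\qquad u\in\R^d .
\end{equation}

\noindent\textbf{Step 2: The segment stays in $\mathcal G$.}
The function $m(s)=\E\Phi(sY)$ is continuous and $m(0)=0$. Call $t\in[0,1]$ \emph{admissible} if $m\le\frac1{16}$ on $[0,t]$, and fix such a $t$. By \eqref{conc}, $\Prob(\Phi(sY)>\frac18)\le Ce^{-c/\delta}$ for each $s\le t$. As $L\E|Y|\le\delta\sqrt d\le1/\delta$, also $\Prob(L|Y|>2/\delta)\le Ce^{-c/\delta}$.

If $L|Y|\le2/\delta$ and $\Phi(sY)\le\frac18$ at all multiples $s$ of $\delta/16$ in $[0,t]$, then $\Psi(tY)\le\frac14$. A union bound over these at most $1+16/\delta$ points gives, with new constants,
\begin{equation}\label{bad}
\Prob(sY\notin\mathcal G)\le\varpi:=Ce^{-c/\delta}\qquad(0\le s\le t).
\end{equation}
Since $d\le\delta^{-4}$, we have $d\sqrt\varpi\le C\delta$.

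\medskip\noindent\textbf{Step 3: The mean of $\tilde G(tY)$.}
Let $\|M\|_\HS=1$, $w=\langle M,G\rangle$ and $v=\chi\nabla w$. On $\Omega$ we have $|w|\le\sqrt d$, $|\nabla w|\le L$ and $\|\nabla^2w\|_\HS\le L^2$. Hence $\|\nabla v\|_\HS\le11L^2$ everywhere. For $s\le t$,
\[
\frac{\mathrm d}{\mathrm ds}\E\langle M,\tilde G(sY)\rangle=\E\langle v(sY),Y\rangle+\E\big[w(sY)\langle\nabla\chi(sY),Y\rangle\big].
\]
Because $Y$ is centred, the first term is at most $(\Var v(sY)\,\E|Y|^2)^{1/2}\le11\delta^2\sqrt d$ in absolute value. By \eqref{bad}, the second is at most $10L\sqrt d\cdot\sigma\sqrt{d\varpi}\le C\delta^2$. Integrating from $\tilde G(0)=0$ and taking the supremum over $M$ gives
\begin{equation}\label{drift}
\|\E\tilde G(tY)\|_\HS\le C\delta^2\sqrt d .
\end{equation}

\noindent\textbf{Step 4: The fluctuations of $\tilde G(tY)$.}
Let $N=N_t=\tilde G(tY)-\E\tilde G(tY)$. The Poincar\'e inequality and \eqref{rowcol} give
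\begin{equation}\label{fluct}
\E|N^\intercal u|^2\le C\delta^2|u|^2,\qquad u\in\R^d .
\end{equation}
Thus $\|\E NN^\intercal\|_\HS^2\le Cd\delta^4$ and $\E\|N\|_\HS^2\le Cd\delta^2$. Now apply the Poincar\'e inequality to $NN^\intercal$, and \eqref{rowcol} to each column of $N^\intercal$:
\[
\Var(NN^\intercal)\le4\sigma^2\,\E\sum_l\|\partial_l\tilde G(tY)\,N^\intercal\|_\HS^2\le C\delta^2\,\E\|N\|_\HS^2\le Cd\delta^4 .
\]
Therefore $\E\|N\|_\op^4\le\E\|NN^\intercal\|_\HS^2\le Cd\delta^4$. Since $\Phi=\|\tilde G\|_\op$ on $\mathcal G$,
\[
m(t)\le\E\|\tilde G(tY)\|_\op+\varpi\le C\big(\delta^2\sqrt d+\delta d^{1/4}+e^{-c/\delta}\big)\le\tfrac1{32}
\]
if $c_0$ is small enough. By continuity, the largest admissible $t$ equals $1$. So \eqref{bad}--\eqref{fluct} hold for all $t\in[0,1]$. At $t=1$ they give \eqref{key1}, on applying \eqref{fluct} to the rows of $P$.

\medskip\noindent\textbf{Step 5: The remainder.}
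We have $\nabla\tilde U=\tilde G+U(\nabla\chi)^\intercal$. The last matrix vanishes on $\mathcal G$ and has Hilbert--Schmidt norm at most $5L|x|$. Also $\E[|Y|^2\mathbf 1\{sY\notin\mathcal G\}]\le C\sigma^2d\sqrt\varpi\le C\sigma^2\delta$. The Poincar\'e inequality and \eqref{key1} now give the variance bound in \eqref{key2}. For a unit vector $u$, using $\E Y=0$ and \eqref{fluct},
\[
\Big|\frac{\mathrm d}{\mathrm ds}\E\langle u,\tilde U(sY)\rangle\Big|\le|\E\langle N_s^\intercal u,Y\rangle|+CL\sigma^2\delta\le C\sigma\delta\sqrt d .
\]
Integration over $[0,1]$ gives the bound on the mean.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmA}]
On the ball of radius $r$ we have $\|G(x)\|_\HS\le A|x|$, and hence $|U(x)-U(y)|\le\frac A2(|x|+|y|)|x-y|$. Realise $Z=\sqrt n\,\beta_{1/n}$ for a standard Brownian motion $\beta$ in $\R^d$, and couple the sample with $Z$ so that $\|W-Z\|_2=\Wass(W,Z)$. Let $\tau$ be the minimum of $1/n$ and the first time that $|\beta|=r$. By It\^o's formula in the filtration of $\beta$,
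\[
\E|U(\beta_\tau)|\le\Big(A^2\int_0^{1/n}\E|\beta_s|^2\,\mathrm ds\Big)^{1/2}+\frac B{2n}\le\frac{A\sqrt d+B/2}{n}.
\]
By the inequalities of Doob and Markov, each of the events $\{\tau<1/n\}$ and $\{|Y|>r\}$ has probability at most $d/(nr^2)$. Outside these events and the event defining $\pi_n$,
\[
|T-W|=\sqrt n\,|U(Y)|\le\sqrt n\,|U(\beta_\tau)|+\frac{A}{2\sqrt n}(|W|+|Z|)|W-Z| .
\]
The last term has mean at most $A\sqrt{d/n}\,\Wass(W,Z)$. On the excluded events we bound $|h(T)-h(W)|$ by $2\|h\|$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmB}]
By tensorisation, $Y$ satisfies a Poincar\'e inequality with constant $\sigma^2=\kappa/n$. So Lemma \ref{key} applies with $\delta=L\sqrt{\kappa/n}$. Put $R=\sqrt n\,\tilde U(Y)$ and $b=\E R$. Then $T=W+R$ outside an event of probability at most $C\pi_n^*$, and
\begin{equation}\label{Rbound}
|b|\le C\kappa L\sqrt{\frac dn},\qquad \|P(R-b)\|_2\le C\Big(\kappa L\sqrt{\frac kn}+\kappa^{3/2}L^2\frac{\sqrt d}n\Big).
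\end{equation}
The vectors $P\xi_i$ are i.i.d.\ and isotropic in $\R^k$, and they satisfy a Poincar\'e inequality with constant $\kappa$. For such summands, Courtade, Fathi and Pananjady \cite[Theorem 4.1]{cfp} proved that
\begin{equation}\label{cfp}
\Wass(PW,PZ)^2\le k(\kappa-1)/n .
\end{equation}
The triangle inequality gives \eqref{main1}. For \eqref{main2}, take $P=I_d$ and use the bound on $|b|$ and $\delta\le1$.
\end{proof}

\section{Log-concave exponential families}

Consider a canonical exponential family
\[
f(x|\theta)=\exp\{\langle\theta,g(x)\rangle-\Lambda(\theta)\}f_0(x),\qquad\Theta=\{\Lambda<\infty\}.
\]
We call it \emph{log-concave} if $g(X_1)$ has a log-concave density on $\R^d$ for one $\theta$, and hence for all. An integrable log-concave function decays exponentially, so $\Theta$ is open. Consequently $q=\nabla\Lambda$ is a diffeomorphism from $\Theta$ onto the interior of the support of $g(X_1)$ \cite[Chapter 9]{bn}. Almost surely the MLE exists, is unique and satisfies \eqref{structure}. We take $\Theta_0=\Theta$, so $\pi_n=0$.

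\begin{theorem}\label{thmC}
For every log-concave exponential family, every $\theta_0\in\Theta$, every $n\ge C\sqrt d$ and every $P$,
\begin{align}
D(T\|Z)&\le \frac{Cd}n,\label{KL}\\
\Wass\big(P(T-\E T),PZ\big)&\le C\Big(\sqrt{\frac kn}+\frac{\sqrt d}n\Big).\label{proj}
\end{align}
Consequently, for every measurable $h$ that is bounded or Lipschitz,
\begin{equation}\label{allh}
|\E h(T)-\E h(Z)|\le C\min\{\|h\|,\|h\|_\Lip\}\sqrt{d/n}.
\end{equation}
\end{theorem}

\begin{proposition}\label{sharp}
Let $n\ge5$.

(i) For $d$ independent exponential coordinates, $|\E T|\ge\sqrt{d/n}$ and $D(T\|Z)\ge d/(2n)$. Moreover, $\Wass(P(T-\E T),PZ)\ge c\sqrt{k/n}$ for every coordinate projection $P$. If $n\to\infty$ and $\liminf d/n>0$, the total variation distance between $T$ and $Z$ stays bounded away from zero.

(ii) For every $d\ge2$ there are a log-concave family and a $\theta_0$ for which the last coordinate satisfies
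\[
\inf_{b\in\R}\Wass(T_d-b,Z_d)\ge c\min\{1,\sqrt d/n\}-C/\sqrt n .
\]
If $n\to\infty$ and $\liminf d/n^2>0$, then $T_d-b_n$ does not converge in law to $\mathrm N(0,1)$ for any constants $b_n$.
\end{proposition}

\begin{remark}
1. By Proposition \ref{sharp}, the suprema of the left-hand sides of \eqref{KL} and \eqref{proj} over families, $\theta_0$ and $P$ have the same order as the right-hand sides, for all $k\le d$ and $n\ge C\sqrt d$. As $n\to\infty$, normality in total variation holds uniformly over the class if and only if $d=o(n)$. Normality of all centred contrasts holds uniformly if and only if $d=o(n^2)$.

2. The Wasserstein bound of \cite[Theorem 3.1]{ag21} and the convex-set bounds of \cite{cyz} contain a term of order at least $d^{5/4}/\sqrt n$. The bound of \cite[Theorem 3.1]{sz} has order $d^{9/4}/\sqrt n$. Those results cover models that Theorem \ref{thmC} does not. For log-concave families, \eqref{allh} gives the order $\sqrt{d/n}$ in both metrics, and indeed over all Borel sets.

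3. Bubeck and Eldan \cite{be} used the fact that tilting preserves log-concavity to bound third derivatives of $\Lambda$. Katsevich \cite{kat} used it to obtain a Bernstein--von Mises theorem for $n\gg d^2$. Koltchinskii \cite{kol} used Poincar\'e constants of log-concave families to study bias-reduced estimators of smooth real functionals for $d\le n^\alpha$, $\alpha<1$. For normal approximation of log-concave sums, see \cite{cfp,fk,maitre}.
\end{remark}

For the proof of Theorem \ref{thmC}, an affine change of $\theta$ and $g$ lets us assume that $\theta_0=0$, $g(X_i)=\xi_i$ and $\Lambda(\theta)=\log\E e^{\langle\theta,\xi_1\rangle}$. Then $F=\nabla\Lambda^*$, where $\Lambda^*\ge0$ is the Legendre transform of $\Lambda$. Also $\nabla F(x)=\Sigma_x^{-1}$, where $\Sigma_x$ is the covariance of the member of the family that has mean $x$. We may assume that $n\ge20$ and $d\le n^2$.

We use two facts about log-concave laws. The first is the Kannan--Lov\'asz--Simonovits conjecture, proved by Bizeul, Klartag and Lehec \cite[Theorem 1.1]{bkl} using a criterion of Song and Zhang: \emph{there is an absolute constant $\psi$ such that every isotropic log-concave law satisfies a Poincar\'e inequality with constant $\psi$.} Thus (P) holds with $\kappa=\psi$.

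The second is from \cite[Theorem 5.14]{lv}: an isotropic log-concave density $e^{-V}$ on $\R^d$ satisfies
\begin{equation}\label{LV}
V(v)\le\inf V+Cd\quad\text{for }|v|\le\tfrac19,\qquad -Cd\log(2d)\le\inf V\le Cd .
\end{equation}
From now on $e^{-V}$ is the density of $\xi_1$, with $V$ lower semicontinuous, and $\bar V=V-\inf V$. Convexity and \eqref{LV} give
\begin{equation}\label{shrink}
V((1-\epsilon)z+\epsilon v)\le V(z)+C\epsilon d\qquad(z\in\R^d,\ |v|\le\tfrac19,\ 0\le\epsilon\le1).
\end{equation}

\begin{lemma}\label{lemQ}
Condition (Q) holds with an absolute constant $L$.
\end{lemma}

\begin{proof}
Let $x\in\Omega$ and $H=\Sigma_x^{-1}$, so that $\|H\|_\op\le\frac32$. Let $\xi'$ have the law in the family with mean $x$. Then $\zeta=H^{1/2}(\xi'-x)$ is isotropic and log-concave. By \eqref{LV}, the support of $\xi'$, which is that of $\xi_1$, contains the ball of radius $\frac19\sqrt{2/3}$ about $x$. So $\Omega$ is at positive distance from $\R^d\setminus\mathcal D$. Being closed in $\mathcal D$, it is closed in $\R^d$.

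Let $\gamma_{ijl}$ and $\gamma_{ijlm}$ be the third and fourth cumulants of $\zeta$. Differentiating $\nabla^2\Lambda^*=[\nabla^2\Lambda(F)]^{-1}$ shows that $\nabla^3\Lambda^*(x)$ and $\nabla^4\Lambda^*(x)$ are obtained by applying $H^{1/2}$ to every index of the arrays
\[
-\gamma_{ijl}\qquad\text{and}\qquad-\gamma_{ijlm}+\sum_a\big(\gamma_{ija}\gamma_{lma}+\gamma_{ila}\gamma_{jma}+\gamma_{ima}\gamma_{jla}\big).
\]
This increases the norms in (Q) by a factor of at most $9/4$, so it suffices to bound these arrays.

Let $\|M\|_\HS=\|M'\|_\HS=|u|=1$. The Poincar\'e inequality gives $\Var(\zeta^\intercal M\zeta)\le4\psi$. Hence
\begin{equation}\label{third}
\Big|\sum\gamma_{ijl}M_{ij}u_l\Big|=|\Cov(\zeta^\intercal M\zeta,\langle u,\zeta\rangle)|\le2\sqrt\psi .
\end{equation}
By symmetry of $\gamma$, this gives the first two inequalities of (Q).

For the third, pair the second array with $M_{ij}M'_{lm}$. We have
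\[
\sum\gamma_{ijlm}M_{ij}M'_{lm}=\Cov(\zeta^\intercal M\zeta,\zeta^\intercal M'\zeta)-\langle M,M'+M'^\intercal\rangle,
\]
which is at most $4\psi+2$ in absolute value. The first product contributes at most $4\psi$, by \eqref{third}. The symmetric matrices $\Gamma_a=(\gamma_{ija})_{i,j}$ satisfy $\|\sum_a\Gamma_a^2\|_\op\le4\psi$, again by \eqref{third}. So the second product contributes
\[
\Big|\sum_a\langle\Gamma_aM,M'\Gamma_a\rangle\Big|\le\Big(\sum_a\|\Gamma_aM\|_\HS^2\sum_a\|M'\Gamma_a\|_\HS^2\Big)^{1/2}\le4\psi .
\]
The third product is the second with $M'$ transposed.
\end{proof}

The next lemma gives crude moment bounds, which we need only on the event $\{Y\notin\mathcal G\}$.

\begin{lemma}\label{crude}
We have $\|F(Y)\|_4+\|(\log\det\Sigma_Y)_+\|_2\le n^C$.
\end{lemma}

\begin{proof}
If $x_0$ minimises $V$, then $\bar V(x)/2\ge\bar V((x+x_0)/2)$. Integrating gives $\E e^{\bar V(\xi_1)/2}\le2^d$. Let $s\ge Cd$, $\epsilon=1/s$ and $\mathcal A=\{\bar V\le s\}$. The set $\mathcal A$ is convex and contains the ball of radius $\frac19$ about $0$, and $\Prob(\xi_1\notin\mathcal A)\le2^de^{-s/2}$. By \eqref{shrink} with $v=0$,
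\[
\Prob\big(\xi_1\in(1-\epsilon)\mathcal A\big)\ge(1-\epsilon)^de^{-C\epsilon d}\,\Prob(\xi_1\in\mathcal A)\ge1-Cd/s .
\]
Thus, except with probability $(Cd/s)^n+n2^de^{-s/2}$, all the $\xi_i$ lie in $\mathcal A$ and at least one lies in $(1-\epsilon)\mathcal A$. For that one, $\xi_i+\epsilon v\in\mathcal A$ whenever $|v|\le\frac19$. By convexity, $\mathcal A$ then contains the ball of radius $1/(9ns)$ about $Y$.

Put $\theta=F(Y)$ and $V_\theta(y)=V(y)-\langle\theta,y\rangle+\Lambda(\theta)$. The density $e^{-V_\theta}$ has mean $Y$ and covariance $\Sigma_Y$. Applying \eqref{LV} to its standardisation gives
\[
V_\theta(Y)\le\inf V_\theta+Cd,\qquad\tfrac12\log\det\Sigma_Y\le\inf V_\theta+Cd\log(2d).
\]
The first inequality implies $\langle\theta,y-Y\rangle\le s+Cd$ for $y\in\mathcal A$. Therefore
\[
\Prob\big(|F(Y)|>Cns^2\big)\le(Cd/s)^n+n2^de^{-s/2}\qquad(s\ge Cd).
\]
Since $n\ge20$ and $d\le n^2$, integration gives $\|F(Y)\|_4\le n^C$. For the determinant, note that
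\[
\inf V_\theta\le V_\theta(Y)=V(Y)-\Lambda^*(Y)\le Cd+\frac1n\sum_i\bar V(\xi_i),
\]
and that $\|\bar V(\xi_1)\|_2\le Cd$ by the exponential moment above.
\end{proof}

We also need a Fisher information bound for the sum $W$. Bounds of this type go back to Johnson and Barron \cite{jb}; see Maitre \cite{maitre} for dimension-free results. We claim no novelty for the following version, and include a proof for completeness. It uses the Stein kernel of \cite{cfp} and the passage from Stein kernels to scores of \cite{nps}.

\begin{lemma}\label{fisher}
The vector $W$ has a square-integrable score $\rho$, the gradient of its log-density, and $J:=\E|W+\rho(W)|^2\le Cd/n$.
\end{lemma}

\begin{proof}
Let $S_j=\xi_1+\dots+\xi_j$. Let $\lambda_j$ be the least constant such that $|\E\partial_u\phi(S_j)|^2\le\lambda_j\E\phi(S_j)^2$ for all unit $u$ and all $\phi\in C_c^\infty(\R^d)$. Conditioning shows that $\lambda_j$ is nonincreasing. By the Riesz representation theorem, $S_j$ has a square-integrable score when $\lambda_j<\infty$. Fix a unit vector $u$.

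We first show that $\lambda_3\le Cd^2$. Bobkov, Chistyakov and G\"otze \cite{bcg} proved that a sum of three independent real variables, whose densities have total variations $v_1,v_2,v_3$, has Fisher information at most $\frac12(v_1v_2+v_1v_3+v_2v_3)$. Let $\bar p$ be the density of the projection of $\xi_1$ onto $u^\perp$, and let $p^*(y)=\sup_se^{-V(y+su)}$. Given that the projection is $y$, the variable $\langle u,\xi_1\rangle$ has a unimodal density with total variation $2p^*(y)/\bar p(y)$. Conditioning on the three projections and using the Cauchy--Schwarz inequality gives
\[
|\E\partial_u\phi(S_3)|^2\le6\Big(\int_{u^\perp}p^*\Big)^2\,\E\phi(S_3)^2 .
\]
Taking $\epsilon=1/(2d)$ and $v$ parallel to $u$ in \eqref{shrink} gives $\bar p((1-\epsilon)y)\ge c\,p^*(y)/d$. Hence $\int p^*\le Cd$, as required.

By the Poincar\'e inequality, the functional $\nabla\phi\mapsto\E[\langle u,\xi_1\rangle\phi(\xi_1)]$, defined for smooth Lipschitz $\phi$, has norm at most $\sqrt\psi$ in $L^2$. It therefore equals $\E\langle\tau(\xi_1),\nabla\phi(\xi_1)\rangle$ for a vector field $\tau$ with $\E|\tau(\xi_1)|^2\le\psi$. Linear $\phi$ give $\E\tau(\xi_1)=u$. So $\eta=\sum_{i\le j}(\tau(\xi_i)-u)$ has $\E|\eta|^2\le\psi j$. For $\phi\in C_c^\infty(\R^d)$, conditioning on $\xi_1,\dots,\xi_j$ gives
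\begin{equation}\label{stein}
\begin{split}
\big|\E[\langle u,S_j\rangle\phi(S_{j+l})]-j\,\E\partial_u\phi(S_{j+l})\big|&=|\E\langle\eta,\nabla\phi(S_{j+l})\rangle|\\
&\le\sqrt{\psi j\lambda_l}\,\|\phi(S_{j+l})\|_2 .
\end{split}
\end{equation}
It follows that $\lambda_{j+l}\le2(1+\psi\lambda_l)/j$. Start from $\lambda_3\le Cn^4$ and apply this five times with $j=\lfloor n/20\rfloor$. This gives $\lambda_{\lfloor n/2\rfloor}\le\lambda_{3+5j}\le C/n$.

Finally, split the sample into parts of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$, apply \eqref{stein} to each part, and add:
\[
\big|\E[\langle u,S_n\rangle\phi(S_n)]-n\,\E\partial_u\phi(S_n)\big|\le C\|\phi(S_n)\|_2 .
\]
By duality and scaling, $\E\langle u,W+\rho(W)\rangle^2\le C/n$. Summing over an orthonormal basis completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmC}]
Conditions (P) and (Q) hold with absolute constants. So Lemma \ref{key} applies with $\delta=L\sqrt{\psi/n}$, and $\Prob(Y\notin\mathcal G)\le Ce^{-c\sqrt n}$. Let $R=\sqrt n\,\tilde U(Y)$ as before, and note that $|R|\le|W|/2$.

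\medskip\noindent\textbf{Step 1: Projections.}
The vector $T-W-R$ vanishes when $Y\in\mathcal G$, and by Lemma \ref{crude} its $L^4$ norm is at most $n^C$. By H\"older's inequality its $L^2$ norm is at most $Cn^Ce^{-c\sqrt n}\le C/n$. Together with \eqref{Rbound} and \eqref{cfp}, this proves \eqref{proj}.

\medskip\noindent\textbf{Step 2: Relative entropy.}
Since $F$ is a diffeomorphism, a change of variables gives
\[
D(T\|Z)=D(W\|Z)+\E\,\Xi,\qquad\Xi=\tfrac12(|T|^2-|W|^2)+\log\det\Sigma_Y .
\]
The Gaussian logarithmic Sobolev inequality gives $D(W\|Z)\le J/2$. The matrix $G$ is symmetric, $\Sigma_x^{-1}=I_d+G(x)$, and $-\log(1+z)\le-z+z^2$ for $|z|\le\frac12$. Hence, when $Y\in\mathcal G$,
\[
\Xi\le\Xi':=\langle R,W\rangle-(\operatorname{div}\tilde U)(Y)+\tfrac12|R|^2+\|\tilde G(Y)\|_\HS^2 .
\]
Both $\Xi_+$ and $\Xi'$ have $L^2$ norm at most $n^C$, by Lemma \ref{crude} and the bounds $|\operatorname{div}\tilde U(x)|\le d+C|x|$ and $\|\tilde G\|_\HS^2\le d$. As in Step 1, it follows that $\E\,\Xi\le\E\,\Xi'+C/n$.

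The function $\tilde U$ and its derivative grow at most linearly, so integration by parts gives $\E(\operatorname{div}\tilde U)(Y)=-\E\langle R,\rho(W)\rangle$. Therefore
\[
\E\,\Xi'\le\|R\|_2\sqrt J+\tfrac12\|R\|_2^2+\E\|\tilde G(Y)\|_\HS^2\le Cd/n,
\]
by Lemma \ref{fisher} and by \eqref{key1} and \eqref{Rbound} with $P=I_d$. This proves \eqref{KL}. The inequalities of Pinsker and Talagrand then give \eqref{allh}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{sharp}]
(i) Take the densities $(1-\theta_j)e^{-(1-\theta_j)x}$ on $(0,\infty)$ and, by scale invariance, $\theta_0=0$. Then $T_j=\sqrt n(1-n/\Gamma_j)$, where the $\Gamma_j$ are independent gamma variables of shape $n$. By the moment formulas for the inverse gamma law, $T_j$ has mean $-\sqrt n/(n-1)$, variance $n^3/\{(n-1)^2(n-2)\}$, skewness $-4\sqrt{n-2}/(n-3)$ and a bounded fourth moment. This gives the bound on $|\E T|$, and $D(T\|Z)\ge\frac12|\E T|^2$ gives the bound on the entropy.

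Put $T_j'=T_j-\E T_j$. In any coupling, factorising the difference of cubes gives
\[
c/\sqrt n\le|\E(T_j')^3-\E Z_j^3|\le C\|T_j'-Z_j\|_2 .
\]
Summing the squares over $k$ coordinates gives the Wasserstein bound. If $n\to\infty$ and $\liminf d/n>0$, then $d^{-1/2}\sum_jT_j'$ tends to $\mathrm N(0,1)$ by Lyapunov's theorem, while $d^{-1/2}\sum_j\E T_j\le-\sqrt{d/n}$. Hence $\liminf\Prob(\sum_jT_j\le0)>\frac12$.

(ii) The example is a modification of the model of Neyman and Scott \cite{ns}. Let $a^2=(d+1)/2$. Let $X'\sim\mathrm N_{d-1}(0,I_{d-1})$ and let $E,E'$ be standard exponential variables, all independent. Put
\[
S=\frac{|X'|^2/2+E}{a}+E' .
\]
The pair $(X',|X'|^2/2+E)$ has a density proportional to $e^{-s}\mathbf 1\{s\ge|y|^2/2\}$. Products and linear images preserve log-concavity, so $(X',S)$ is log-concave. The exponential family that it generates has
\[
\Lambda(\eta,t)=\frac{|\eta|^2}{2(1-t/a)}-a^2\log(1-t/a)-\log(1-t),\qquad t<1 .
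\]
At $\theta_0=0$ the Fisher information is $\operatorname{diag}(1,\dots,1,2)$. The likelihood equations give $T_d=\sqrt{2n}\,\omega(\alpha)$, where bars denote sample means and
\[
\alpha=\bar S-\frac{|\bar X'|^2}{2a}-a-1,\qquad\omega=\varphi^{-1},\qquad\varphi(t)=\frac t{1-t/a}+\frac t{1-t}.
\]
Now $n(\alpha+a+1)=\Gamma/a+\Gamma'$, for independent gamma variables of shapes $na^2-(d-1)/2$ and $n$. So $\E\alpha=-\beta$, where $\beta=(d-1)/(2na)\ge c\sqrt d/n$. The centred variable $\zeta=\sqrt{n/2}\,(\alpha+\beta)$ has $1-1/n\le\E\zeta^2\le1$. Its cumulant of order $j\ge3$ is $O(n^{1-j/2})$, uniformly in $d$. Thus $\E\zeta^4\le C$, and $\zeta$ is asymptotically standard normal.

The function $\omega$ is increasing and concave, with $\omega(0)=0$ and $\omega'(0)=\frac12$. Since $\varphi(-1)\le-1$, we have $\omega(-1)\ge-1$. On $[-1,1)$ we have $\varphi'\ge\frac14$ and $\varphi''\le4(\varphi')^{3/2}$. On $[-1,0]$ we have $\varphi'\le2$ and $\varphi''\ge\frac14$. As $\omega''\circ\varphi=-\varphi''/(\varphi')^3$, it follows that $\omega''\ge-32$ on $[-1,\infty)$ and $\omega''\le-\frac1{32}$ on $[-1,0]$.

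Let $\beta'=\min\{\beta,1\}$. By concavity, the difference quotient of $\omega$ between $-\beta$ and $\alpha$ is at least
\[
\omega'(-\beta'+|\alpha+\beta|)\ge\tfrac12+\tfrac{\beta'}{32}-32|\alpha+\beta| .
\]
Therefore
\begin{equation}\label{stretch}
T_d-\sqrt{2n}\,\omega(-\beta)=Q\zeta,\qquad Q\ge1+\frac{\beta'}{16}-\frac{C|\zeta|}{\sqrt n}.
\end{equation}
For the Wasserstein bound we may assume that $T_d\in L^2$. Its standard deviation is then at least $\Cov(T_d,\zeta)=\E Q\zeta^2\ge1+\beta'/16-C/\sqrt n$. The bound follows, because $\Wass$ dominates the difference of the standard deviations. If $\liminf d/n^2>0$, then $\liminf\beta'>0$. By \eqref{stretch}, the lower limit of the interquartile range of $T_d$ then exceeds that of $\mathrm N(0,1)$, which proves the last assertion.
\end{proof}

\section{Normally distributed random vectors}

Let $X_1,\dots,X_n$ be i.i.d.\ $\mathrm N_p(\mu,\Sigma)$ with $\mu$ and $\Sigma$ unknown. Suppose that $\Sigma^{-1}$ is known to lie in a linear space $\mathcal L$ of symmetric matrices. This includes the unrestricted model and every Gaussian graphical model. We use the canonical parameter $\theta=(\Sigma^{-1}\mu,\Sigma^{-1})$, so $d=p+\dim\mathcal L$. The sufficient statistic is $g(x)=(x,-\frac12\Pi(xx^\intercal))$, where $\Pi$ is the orthogonal projection onto $\mathcal L$. The vector $g(X_1)$ has no density on $\R^d$, but Theorem \ref{thmC} applies after grouping the observations.

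\begin{corollary}
If $n\ge Cp\sqrt d$, then $D(T\|Z)\le Cpd/n$ for all $\mathcal L$, $\mu$ and $\Sigma$. In the unrestricted model, for $n\ge Cp^2$,
\[
\frac{p^3}{4n}\le D(T\|Z)\le\frac{Cp^3}{n}.
\]
\end{corollary}

\begin{remark}
For $p=1$ the corollary gives a total variation bound $C/\sqrt n$ that does not depend on $(\mu,\sigma^2)$. The bound of \cite[Corollary 3.1]{ag20}, for the parametrisation $(\mu,\sigma^2)$, has explicit constants but needs smooth test functions. The scale $n\asymp p^3$ is the one at which Wishart matrices become Gaussian \cite{bder,jl}. We do not claim that the factor $p$ is needed for every $\mathcal L$.
\end{remark}

\begin{proof}
Let $n'=\lfloor n/(p+2)\rfloor$ and $m=n/n'\ge p+2$, which need not be an integer. Take $s\sim\mathrm N_p(m\mu,m\Sigma)$, and let $S-ss^\intercal/m$ be an independent Wishart matrix with scale $\Sigma$ and $m-1$ degrees of freedom. On the convex set where $S-ss^\intercal/m$ is positive definite, $(s,S)$ has the density
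\[
c_{m,p}\det\big(S-ss^\intercal/m\big)^{(m-p-2)/2}\exp\Big\{\langle\Sigma^{-1}\mu,s\rangle-\tfrac12\langle\Sigma^{-1},S\rangle-m\Lambda(\theta)\Big\},
\]
where $\Lambda(\theta)=\frac12\mu^\intercal\Sigma^{-1}\mu+\frac12\log\det\Sigma$. This density is log-concave, because $S-ss^\intercal/m$ is matrix concave and $\log\det$ is concave and increasing.

Hence $(s,-\frac12\Pi S)$ generates a log-concave exponential family with log-partition function $m\Lambda$ and Fisher information $mI(\theta_0)$. By comparing Laplace transforms, a sum of $n'$ independent copies of this vector has the law of $\sum_{i\le n}g(X_i)$. The two models have the same likelihood equation and the same total information, so their standardised MLEs have the same law. Theorem \ref{thmC} with sample size $n'\ge n/(6p)$ gives the upper bounds.

For the lower bound, $|\E T|$ is invariant under affine transformations of the data, so take $\mu=0$ and $\Sigma=I_p$. The Fisher information is then the quadratic form $(\eta,M)\mapsto|\eta|^2+\frac12\|M\|_\HS^2$. The MLE of $\Sigma^{-1}$ has mean $nI_p/(n-p-2)$. Therefore
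\[
D(T\|Z)\ge\frac12|\E T|^2\ge\frac{np}4\Big(\frac{p+2}{n-p-2}\Big)^2\ge\frac{p^3}{4n}.\qedhere
\]
\end{proof}

\end{document}
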